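\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\sr}{{}^s r}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm(\theenumi)}}

\title{Residual Slopes, Metric Subregularity and Quasi-reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

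\begin{document}
\maketitle

\begin{abstract}
Metric subregularity of a closed-graph mapping $F:X\rightrightarrows Y$ between Banach spaces is the error bound property of its residual $x\mapsto d(\by,F(x))$.
The residual need not be lower semicontinuous, so slope criteria are normally applied to its envelope or to a function of two variables.
We determine the spaces $Y$ for which this detour can be avoided.
Positivity of the strict outer slope of the residual implies subregularity for all closed-graph mappings into $Y$ if and only if $\dim Y<\infty$, and for all convex ones if and only if $Y$ is reflexive.
For closed linear mappings, the implication holds under some equivalent norm on $Y$ if and only if $\nu=\dim Y^{**}/Y$ is finite, and under every equivalent norm if and only if $\nu=0$.
If $\nu$ is finite and the norm is a locally uniformly rotund dual norm, the slope lies between the first and the $(\nu+1)$st lower singular values of the linear mapping.
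If $1\le\nu<\infty$, then, whatever the norm, no fixed multiple of the $\nu$th singular value bounds the slope.

\medskip
\noindent\textbf{Keywords:} error bounds; slope; metric subregularity; closed range; quasi-reflexive space

\noindent\textbf{AMS Subject Classification:} 49J52; 49J53; 46B10; 47A05
\end{abstract}

\section{Introduction}

This paper asks when the theory of error bounds for functions of two variables, which Kruger \cite{Kru15} developed in order to treat metric subregularity, can be replaced by the ordinary theory for functions of one variable.
The answer depends on the range space.
For linear mappings, it is governed by the codimension of this space in its bidual.

For background on error bounds and subregularity, see Az\'e and Corvellec \cite{AzeCor04}, Fabian et al.\ \cite{FHKO10} and Ioffe \cite{Iof00}.
We begin with the definitions.
Throughout, $X$ and $Y$ are real Banach spaces, $F:X\rightrightarrows Y$ has \emph{closed graph}, and $(\bx,\by)\in\gph F$.
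The \emph{residual} and the solution set are
\[
\ph(x):=d(\by,F(x)),\qquad S:=F^{-1}(\by)=\{x\in X\mid \ph(x)=0\}.
\]
The mapping $F$ is \emph{metrically subregular} at $(\bx,\by)$ if the constant
\[
\sr[F]:=\liminf_{x\to\bx,\ x\notin S}\frac{\ph(x)}{d(x,S)}
\]
is positive.
The \emph{slope} of $\ph$ at a point $x$ with $\ph(x)<\infty$ and the \emph{strict outer slope} of $\ph$ at $\bx$ are
\[
|\nabla\ph|(x):=\limsup_{u\to x,\ u\ne x}\frac{[\ph(x)-\ph(u)]_+}{\|u-x\|},
\qquad
\sigma[F]:=\liminf_{x\to\bx,\ \ph(x)\downarrow0}|\nabla\ph|(x).
\]
We call $\sigma[F]$ the \emph{residual slope} of $F$.
A formal application of the slope criterion for error bounds gives the \emph{residual criterion}
\begin{equation}\label{R}\tag{R}
\sigma[F]>0\quad\Longrightarrow\quad\sr[F]>0 .
\end{equation}

Ioffe and Outrata \cite{IofOut08} worked directly with the residual in finite dimensions.
In general, $\ph$ is not lower semicontinuous, and Ekeland's principle does not apply to it.
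Two remedies are in use.
Ngai and Th\'era \cite{NgaThe08} pass to the lower semicontinuous envelope of $\ph$.
Kruger \cite{Kru15}, following \cite{Iof00,AzeCor04}, works on the graph with the nonlocal $\rho$-slopes
\[
|\nabla F|^\diamond_\rho(x,y):=\sup_{(u,v)\in\gph F\setminus\{(x,y)\}}
\frac{[\|y-\by\|-\|v-\by\|]_+}{\max\{\|u-x\|,\rho\|v-y\|\}},
\]
and proves in \cite[Theorem~5.6]{Kru15} that
\begin{equation}\label{kru}
\sr[F]=\lim_{\rho\downarrow0}\
\inf_{\substack{(x,y)\in\gph F,\ x\notin S\\ \|x-\bx\|<\rho,\ \|y-\by\|<\rho}}
|\nabla F|^\diamond_\rho(x,y).
\end{equation}
The parameter $\rho$ is retained in later work on H\"older, nonlinear and strong subregularity \cite{Kru15b,Kru16,CDK18}.

Lack of lower semicontinuity obstructs the usual proof of \eqref{R}, but it does not make \eqref{R} false.
For arbitrary mappings and for convex ones, short examples show that nothing is possible beyond the spaces where compactness restores lower semicontinuity (Proposition~\ref{P2}).
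Linear mappings, for which subregularity means closedness of the range, behave differently.
Set
\[
\nu(Y):=\dim Y^{**}/Y\in\{0,1,\dots,\infty\}.
\]
The space $Y$ is \emph{quasi-reflexive} if $\nu(Y)<\infty$; James's space has $\nu(Y)=1$.
Let $s_1[F]\le s_2[F]\le\cdots$ be the lower singular values of a linear mapping $F$, defined by the min-max formula \eqref{sk}, so that $s_1[F]=\sr[F]$.
Our main results are the following.

\begin{itemize}
\item
If $\nu=\nu(Y)<\infty$, then, under a suitable equivalent norm on $Y$, every closed linear mapping into $Y$ satisfies
\[
s_1[F]\le\sigma[F]\le s_{\nu+1}[F],
\]
and consequently \eqref{R} (Theorem~\ref{T1}).
\item
If $1\le\nu<\infty$, then under every norm there are closed operators with residual slope at least $1$ and arbitrarily small $s_\nu$.
If $\nu=\infty$, then under every norm some closed operator violates \eqref{R} (Theorem~\ref{T2}).
\item
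Every nonreflexive space has an equivalent norm under which some closed operator violates \eqref{R} (Theorem~\ref{T3}).
\end{itemize}
Thus, with the best choice of the norm, the number of small singular values that the residual slope can overlook is exactly $\nu(Y)$.
We are not aware of earlier results of this kind.

We use the following terminology.
A mapping is \emph{convex} or \emph{linear} if its graph is a convex set or a linear subspace, respectively.
For linear mappings, $(\bx,\by)=(0,0)$.
A \emph{closed operator} $A$ from $X$ to $Y$ is a linear mapping with closed graph which is single-valued on its domain $\dom A\subset X$.
Every Banach space is identified with its image in the bidual, and functionals on it are also regarded as functionals on the bidual.
We write $\alpha_+:=\max\{\alpha,0\}$ and $\inf\emptyset:=\infty$.

The suitable norms are those with the following property, which every locally uniformly rotund (LUR) dual norm has:
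\begin{itemize}
\item[(K)]
$Y$ is isometrically the dual of a Banach space $Z$, its norm is strictly convex, and $\|y_k-y\|\to0$ whenever $y_k\to y$ weakly$^*$ and $\|y_k\|\to\|y\|$.
\end{itemize}

Standard facts of Banach space theory are taken from \cite{FHHMZ}.
The next three lemmas state the known results on which the proofs mainly depend.

\begin{lemma}[Helly]\label{Helly}
Let $Z$ be a Banach space, $z^{**}\in Z^{**}$ and $r>\|z^{**}\|$.
For every finite subset of $Z^*$, there is a $z\in Z$ with $\|z\|<r$ which agrees with $z^{**}$ on this subset.
\end{lemma}

\begin{lemma}[Borsuk--Ulam]\label{BU}
An odd continuous mapping from the unit sphere of a $(\nu+1)$-dimensional normed space into $\R^\nu$ has a zero.
\end{lemma}

\begin{lemma}\label{QR}
Let $Y$ be quasi-reflexive.
\begin{enumerate}
\item Closed subspaces of $Y$ are quasi-reflexive, and $Y$ is isomorphic to the dual of a quasi-reflexive space.
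\item If $\dim Y=\infty$, then $Y$ has an infinite-dimensional reflexive subspace.
\item $Y$ has an equivalent norm with property {\rm(K)}.
\end{enumerate}
\end{lemma}

Part (i) is due to Civin and Yood \cite{CivYoo57}; for (ii), see Johnson and Rosenthal \cite{JohRos72}.
For (iii), use Valdivia's theorem \cite{Val77} to write a quasi-reflexive predual of $Y$ as $Z_1\oplus Z_2$, with $Z_1$ reflexive and $Z_2$ separable.
Then $Z_1^*$ is reflexive and $Z_2^*$ is separable, so both have equivalent LUR dual norms \cite[Chapters~II and VII]{DGZ}.
Their $\ell_2$-sum is again an LUR dual norm.

Section~\ref{S2} collects elementary properties of the residual slope and treats arbitrary and convex mappings.
Section~\ref{S3} proves the upper estimate for linear mappings, and Section~\ref{S4} shows that it cannot be improved.
Section~\ref{S5} examines the dependence on the norm and summarizes the conclusions.

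\section{Residuals and Slopes}\label{S2}

The first proposition is a list of standard facts.

\begin{proposition}\label{P1}
\begin{enumerate}
\item
If $\dim Y<\infty$, or if $Y$ is reflexive and $F$ is convex, then $\sr[F]\ge\sigma[F]$.
\item
If $F$ is convex, then $\sr[F]\le\sigma[F]$ and, whenever $\ph(x)<\infty$,
\begin{equation}\label{cvx}
|\nabla\ph|(x)=\sup_{u\ne x}\frac{[\ph(x)-\ph(u)]_+}{\|u-x\|}
=\inf_{x^*\in\partial\ph(x)}\|x^*\|.
\end{equation}
The infimum is attained when it is finite.
\item
If $F$ is linear, then
\[
\sr[F]=\inf_{x\notin S}\frac{\ph(x)}{d(x,S)},\qquad
\sigma[F]=\inf_{0<\ph(x)<\infty}|\nabla\ph|(x).
\]
\item
If $F=A$ is a closed operator, $Ax\ne0$ and $|\nabla\ph|(x)\le1$, then there are $x^*\in X^*$ and $\ell\in Y^*$ such that
\begin{equation}\label{mult}
\|x^*\|\le1,\quad\|\ell\|=1,\quad\ell(Ax)=\|Ax\|,\quad
\ell(Au)=x^*(u)\ \ (u\in\dom A).
\end{equation}
\end{enumerate}
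\end{proposition}

\begin{proof}
(i) By compactness, respectively weak compactness, of the balls of $Y$, the residual is lower semicontinuous.
The inequality is then the slope criterion for error bounds \cite[Proposition~2.1(ii) and Theorem~2.2]{Kru15}.

(ii) The function $\ph$ is convex.
This gives the first equality in \eqref{cvx}, and hence $|\nabla\ph|(x)\ge\ph(x)/d(x,S)$ for $x\notin S$.
The norm of any subgradient bounds the supremum in \eqref{cvx}.
Conversely, if the supremum equals $\gamma<\infty$, then $x$ minimizes $\ph+\gamma\|\cdot-x\|$.
The Moreau--Rockafellar formula, which does not require $\ph$ to be lower semicontinuous, gives a subgradient of norm at most $\gamma$.

(iii) follows from the homogeneity of $\ph$.

(iv) Take $x^*\in\partial\ph(x)$ with $\|x^*\|\le1$.
Since $\ph=\|A\cdot\|$ is a seminorm on $\dom A$, we have $|x^*(u)|\le\|Au\|$ there, and $x^*(x)=\|Ax\|$.
Extend the functional $Au\mapsto x^*(u)$ to $Y$ by the Hahn--Banach theorem.
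\end{proof}

\begin{remark}\label{Rm1}
By \eqref{cvx}, the local, nonlocal and subdifferential slopes of a convex residual coincide.
Our results for convex and linear mappings therefore apply to all three.
For a closed operator $A$, formulas \eqref{kru} and \eqref{cvx} and homogeneity give
\[
\sr[A]=\sup_{\rho>0}\ \inf_{Ax\ne0}|\nabla A|^\diamond_\rho(x,Ax),
\qquad
\sigma[A]=\inf_{Ax\ne0}\ \sup_{\rho>0}|\nabla A|^\diamond_\rho(x,Ax).
\]
In this case, \eqref{R} is the improvement of Kruger's criterion obtained by allowing $\rho$ to depend on the point.
\end{remark}

Neither assumption on $Y$ in Proposition~\ref{P1}(i) can be weakened.

\begin{proposition}\label{P2}
\begin{enumerate}
\item
If $\dim Y=\infty$, then there is a closed-graph mapping $F:\R\rightrightarrows Y$ with $\sigma[F]=\infty$ and $\sr[F]=0$ at the origin.
\item
If $Y$ is not reflexive, then there is a convex closed-graph mapping $F:\R^2\rightrightarrows Y$ with $\sigma[F]=1$ and $\sr[F]=0$ at the origin.
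\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $(q_k)$ enumerate the positive rationals, and let $(v_k)$ be unit vectors in $Y$ with no convergent subsequence.
The set
\[
\gph F:=\{(0,0)\}\cup\{(q_k,(1+1/k)q_k^2v_k)\mid k\in\N\}
\]
is closed.
We have $S=\{0\}$ and $\ph(q_k)\le2q_k^2$, so $\sr[F]=0$.
Since $\liminf_{u\to q_k}\ph(u)=q_k^2<\ph(q_k)$, the slope at every $q_k$ is infinite.

(ii) By the Bishop--Phelps theorem, there are $v\in Y^{**}\setminus Y$ and $\ell\in Y^*$ with $\|v\|=\|\ell\|=\ell(v)=1$.
Choose $\lambda\in Y^{***}$ vanishing on $Y$ with $\lambda(v)=1$.
As in James \cite{Jam64}, apply Lemma~\ref{Helly} alternately to $\lambda$ and $v$.
At step $k$, choose first $g_k\in Y^*$ and then $y_k\in Y$ so that
\begin{gather*}
\|g_k\|\le\|\lambda\|+1,\qquad g_k(v)=1,\qquad g_k(y_i)=0\quad(i<k),\\
\|y_k\|\le1+1/k,\qquad\ell(y_k)=1,\qquad g_i(y_k)=1\quad(i\le k).
\end{gather*}
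Then $g_k\to0$ pointwise on $Y_0:=\overline{\spn}\{y_k\}$.
Define
\[
F(s,t):=\{y\in Y_0\mid \ell(y)\ge s^2+t,\ \ g_k(y)\ge s^2-kt\ \text{ for all }k\}.
\]
The graph is closed and convex.
If $t\le0$ and $(s,t)\ne(0,0)$, then $F(s,t)=\emptyset$, because $g_k(y)\to0$.
If $t>0$, then $(s^2+t)y_n\in F(s,t)$ for all $n\ge s^2/t$, and hence $\ph(s,t)=s^2+t$.
Thus $S=\{(0,0)\}$, $\sr[F]=0$ and, for the Euclidean norm on $\R^2$, $\sigma[F]=1$.
\end{proof}

\section{Upper Estimates for Linear Mappings}\label{S3}

In this section, $F$ is linear.
Then $S$ is a closed subspace of $X$, and $\ph$ is a seminorm on the subspace where it is finite.

\subsection{Singular values}

The \emph{lower singular values} of $F$ are
\begin{equation}\label{sk}
s_k[F]:=\inf_{\substack{\dim E=k\\ E\cap S=\{0\}}}\ \sup_{u\in E\setminus\{0\}}\frac{\ph(u)}{d(u,S)},\qquad k\in\N,
\end{equation}
where $E$ runs over subspaces of $X$.
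For a matrix acting between Euclidean spaces, the finite ones among these numbers are its nonzero singular values in increasing order.
By Proposition~\ref{P1}(iii), $s_1[F]=\sr[F]$.

The next fact is familiar for operators with nonclosed range; cf.\ \cite[Chapter~IV]{Kato}.

\begin{proposition}\label{P3}
If $s_1[F]=0$, then $s_k[F]=0$ for all $k$.
\end{proposition}

\begin{proof}
Take $u_n\in X$ with $d(u_n,S)=1$ and $\ph(u_n)\to0$.
Their classes $\hat u_n\in X/S$ have no convergent subsequence.
Otherwise, after adding elements of $S$, a subsequence of $(u_n)$ would converge to some $u$ with $d(u,S)=1$, whereas closedness of the graph would give $u\in S$.

The bounded set $\{\hat u_n\}$ is therefore not totally bounded.
Hence there is a $\delta>0$ such that, for each finite-dimensional subspace of $X/S$, infinitely many $\hat u_n$ lie at distance at least $\delta$ from it.
Passing to a subsequence, assume that $d(\hat u_n,\spn\{\hat u_i\mid i<n\})\ge\delta$ for all $n$.
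If $u=\sum_{i=1}^kt_iu_{n+i}$, then
\[
\delta|t_i|\le d(u,S)+\sum_{l>i}|t_l|,\qquad i=1,\dots,k.
\]
So $\sum_i|t_i|\le c\,d(u,S)$, with $c$ depending only on $k$ and $\delta$.
It follows that $s_k[F]\le c\max_{i\le k}\ph(u_{n+i})$, which tends to $0$ as $n\to\infty$.
\end{proof}

\subsection{A symmetric variational principle}

We need Ekeland points which depend on a parameter in a continuous and odd way.
Parametric variational principles for convex functions are due to Georgiev \cite{Geo05}; see also Deville and Proch\'azka \cite{DevPro09}.
The proof below uses the same scheme and keeps track of symmetry.

\begin{lemma}\label{L1}
Let $\psi:X\to[0,\infty]$ be convex, even and lower semicontinuous.
Let $\Sigma=-\Sigma$ be a nonempty compact subset of $X$, and let $\sup_\Sigma\psi<\gamma<\infty$.
Then there is an odd continuous mapping $p:\Sigma\to X$ such that $\psi\circ p$ is finite and continuous and, for all $u\in\Sigma$,
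\begin{equation}\label{eke}
\|p(u)-u\|<1,\qquad \psi(p(u))\le\psi(x)+\gamma\|x-p(u)\|\quad(x\in X).
\end{equation}
\end{lemma}

\begin{proof}
Set $\gamma':=\sup_\Sigma\psi$ and choose $\beta_0\in(\gamma',\gamma)$.
Put $\beta_k:=2^{-k}(\gamma-\beta_0)$ for $k\ge1$, and $\delta_k:=4^{-k-1}(\beta_0-\gamma')$ for $k\ge0$.
Let $p_0(u):=u$.
Given odd continuous mappings $p_0,\dots,p_k$, define
\[
g_k(u,x):=\psi(x)+\sum_{i=0}^k\beta_i\|x-p_i(u)\|,\qquad
\mu_k(u):=\inf_{x\in X}g_k(u,x).
\]
The function $\mu_k$ is finite, even and continuous.

For each $u$, the solutions $x$ of $g_k(u,x)<\mu_k(u)+\delta_k$ form a nonempty convex set, and each of them remains a solution for nearby $u$.
A partition of unity gives a continuous solution $q:\Sigma\to X$.
Since $g_k(-u,-x)=g_k(u,x)$, the odd mapping $p_{k+1}(u):=(q(u)-q(-u))/2$ is a solution too.
Hence
\begin{gather*}
\mu_k(u)\le\mu_{k+1}(u)\le g_k(u,p_{k+1}(u))<\mu_k(u)+\delta_k,\\
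\mu_k(u)+\beta_{k+1}\|p_{k+2}(u)-p_{k+1}(u)\|\le g_{k+1}(u,p_{k+2}(u))<\mu_k(u)+2\delta_k.
\end{gather*}
Consequently, $\mu_k$ and $p_k$ converge uniformly to a continuous function $\mu$ and an odd continuous mapping $p$.

Let $g:=\sup_kg_k$.
Clearly, $g(u,\cdot)\ge\mu(u)$.
By lower semicontinuity, for each $k$,
\[
g_k(u,p(u))\le\liminf_{l\to\infty}g_l(u,p_{l+1}(u))=\mu(u).
\]
Thus $p(u)$ minimizes $g(u,\cdot)$, with value $\mu(u)$.
Since $\sum_i\beta_i=\gamma$, this gives the second inequality in \eqref{eke}.
It also shows that $\psi(p(u))=\mu(u)-\sum_i\beta_i\|p(u)-p_i(u)\|$ is continuous.
Finally, $\beta_0\|p(u)-u\|\le\mu(u)\le\gamma'+\sum_k\delta_k<\beta_0$.
\end{proof}

\subsection{The residual criterion in quasi-reflexive spaces}

\begin{theorem}\label{T1}
Suppose $\nu:=\nu(Y)<\infty$ and the norm of $Y$ has property {\rm(K)}.
Then, for every Banach space $X$ and every linear closed-graph mapping $F:X\rightrightarrows Y$,
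\begin{enumerate}
\item $s_1[F]\le\sigma[F]\le s_{\nu+1}[F]$;
\item $F$ is metrically subregular at the origin if and only if $\sigma[F]>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in (i) is contained in Proposition~\ref{P1}(ii), and (ii) follows from (i) and Proposition~\ref{P3}.
To prove the second inequality, we enlarge the graph by at most $\nu$ dimensions to make the residual lower semicontinuous, and then return to the original graph by Lemma~\ref{BU}.

Let $Y=Z^*$ as in (K).
Since $Y^{**}=Y\oplus Z^\perp$, the subspace $Z$ has codimension $\nu$ in $Y^*$.
Put $G:=\gph F$.
The subspace $H:=G^\perp\cap(X^*\times Z)$ has codimension at most $\nu$ in the annihilator $G^\perp\subset X^*\times Y^*$.
Choose $\Lambda_1,\dots,\Lambda_\nu\in G^\perp$ which span $G^\perp$ modulo $H$, and let $G_0$ be the set of points of $X\times Y$ annihilated by $H$.
As $G$ is closed,
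\begin{equation}\label{G}
G=\{g\in G_0\mid\Lambda(g)=0\},\qquad\Lambda:=(\Lambda_1,\dots,\Lambda_\nu).
\end{equation}

The subspace $G_0$ is closed in the product of the norm topology of $X$ and the weak$^*$ topology of $Y$.
By weak$^*$ compactness of balls, the even convex function
\[
\psi(x):=\inf\{\|y\|\mid(x,y)\in G_0\}
\]
is lower semicontinuous, and the infimum is attained when finite.
Also $\psi\le\ph$.
By strict convexity, the minimizer $y(x)$ is unique; in particular, $y(-x)=-y(x)$.

Suppose $x_k\to x$ and $\psi(x_k)\to\psi(x)<\infty$.
Every weak$^*$ cluster point $y$ of $(y(x_k))$ satisfies $(x,y)\in G_0$ and $\|y\|\le\psi(x)$, and so equals $y(x)$.
Hence $y(x_k)\to y(x)$ weakly$^*$ and, by (K), in norm.

Now let $s_{\nu+1}[F]<\gamma<\infty$.
There is a $(\nu+1)$-dimensional subspace $E$ with $E\cap S=\{0\}$ such that $\sup_\Sigma\ph<\gamma$, where $\Sigma:=\{u\in E\mid d(u,S)=1\}$.
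Let $p$ be given by Lemma~\ref{L1} for $\psi$ and $\Sigma$.
By the preceding paragraph, the mapping
\[
\Sigma\ni u\longmapsto\Lambda\bigl(p(u),y(p(u))\bigr)\in\R^\nu
\]
is continuous.
It is odd, so it vanishes at some $u\in\Sigma$.

Put $x:=p(u)$.
By \eqref{G}, $(x,y(x))\in G$, and therefore $\ph(x)=\psi(x)<\infty$.
Since $\|x-u\|<1=d(u,S)$, we have $\ph(x)>0$.
By \eqref{eke},
\[
\ph(x)-\ph(x')\le\psi(x)-\psi(x')\le\gamma\|x'-x\|
\]
whenever $\ph(x')<\infty$.
Hence $\sigma[F]\le|\nabla\ph|(x)\le\gamma$.
\end{proof}

\begin{remark}
The use of the Borsuk--Ulam theorem to satisfy finitely many linear conditions along a nonlinear family of best approximations goes back to Krein, Krasnosel'skii and Milman; cf.\ \cite[Section~IV.2]{Kato}.
\end{remark}

\section{Lower Estimates for Linear Mappings}\label{S4}

The next theorem shows that no choice of the norm improves the index $\nu+1$ in Theorem~\ref{T1} or removes the assumption of quasi-reflexivity.

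\begin{theorem}\label{T2}
Let $X$ and $Y$ be Banach spaces with $\dim X=\infty$.
\begin{enumerate}
\item
If $m\in\N$, $m\le\nu(Y)$ and $\eps>0$, then there is an injective closed operator $A$ from $X$ to $Y$ with $\sigma[A]\ge1$ and $s_m[A]\le\eps$.
\item
If $\nu(Y)=\infty$, then there is an injective closed operator $A$ from $X$ to $Y$ with $\sigma[A]\ge1$ and $\sr[A]=0$.
\end{enumerate}
\end{theorem}

The mechanism is easy to see when $Y=\ell_1$.

\begin{example}\label{Ex}
Let $X:=\ell_2(\N)\oplus_2\ell_2(\N^2)$ and $Y:=\ell_1(\N^2)$.
For $z\in\ell_1(\N^2)$ such that $\sum_jj^2(\sum_kz_{jk})^2<\infty$, set
\[
x(z):=\Bigl(\bigl(j\textstyle\sum_kz_{jk}\bigr)_j,\ (2^{-k}z_{jk})_{j,k}\Bigr),\qquad
Ax(z):=\bigl((1+2^{-k})z_{jk}\bigr)_{j,k}.
\]
This defines an injective closed operator.
If $z$ is the unit vector at $(j,1)$, then $\|x(z)\|\ge j$ and $\|Ax(z)\|=3/2$, so $\sr[A]=0$.
If $z_{jk}\ne0$, transfer a part of this entry, of small absolute value $t$, to position $(j,k+1)$.
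The residual decreases by at least $2^{-k-1}t$, while $x(z)$ moves by $\sqrt5\,2^{-k-1}t$.
Thus $\sigma[A]\ge1/\sqrt5$.
\end{example}

The gains $2^{-k-1}t$ in this example depend on the exact form of the norm.
For an arbitrary norm, we replace the transfers by projections of norm very close to $1$, which act in the bidual.

\subsection{A basic sequence in the bidual}

Fix $m\in\N\cup\{\infty\}$ with $m\le\nu(Y)$, and let $I:=\{j\in\N\mid j\le m\}$.
Partition $\N$ into a set $\{n_j\mid j\in I\}$, where $n_1<n_2<\cdots$, and infinite sets $N_j$, $j\in I$, so that $n_j<\min N_j$.
If $m<\infty$, take $n_j=j$.
Write $N:=\bigcup_jN_j$.

\begin{lemma}\label{L2}
There is a constant $C\ge1$ with the following property.
For every sequence of positive numbers $(\eps_n)$, there exist $w_j\in Y^{**}$ $(j\in I)$ and $y_n\in Y$ $(n\in N)$, all of norm at most $C$, such that
\begin{enumerate}
\item
$w_j$ is a weak$^*$ cluster point of the sequence $(y_n)_{n\in N_j}$;
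\item
the vectors $h_{n_j}:=w_j$ and $h_n:=y_n-w_j$ $(j\in I,\ n\in N_j)$ form a basic sequence $(h_n)_{n\in\N}$, whose coordinate functionals $a_n$ and partial sum projections $P_n$ satisfy
\[
\|a_n\|\le C,\qquad\|P_{n-1}\|\le1+\eps_n\qquad(n\in N);
\]
\item
$a_{n_j}(y)=\sum_{n\in N_j}a_n(y)$ for all $j\in I$ and all $y\in Y_0:=\overline{\spn}\{y_n\mid n\in N\}$.
\end{enumerate}
\end{lemma}

The series in (iii) is summed in increasing order of $n$.

\begin{proof}
\emph{Step 1: sequences with independent cluster points.}
Take a normalized basic sequence of length $m$ in $Y^{**}/Y$.
Lifting it and extending its coordinate functionals, we get $L\ge1$, vectors $v_j\in Y^{**}$ and functionals $\lambda_j\in Y^{***}$ $(j\in I)$, all of norm less than $L$, with $\lambda_j|_Y=0$ and $\lambda_j(v_i)=\delta_{ij}$.

For $k=1,2,\dots$, use Lemma~\ref{Helly} to choose the following elements of norm at most $L$; here $i,j\in I$.
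First, for $j\le k$, choose $g_{jk}\in Y^*$ which agrees with $\lambda_j$ on $v_i$ $(i\le k)$ and on $u_{il}$ $(i\le l<k)$.
Then, for $j\le k$, choose $u_{jk}\in Y$ which agrees with $v_j$ on $g_{il}$ $(i\le l\le k)$.
Thus $g_{jk}(u_{il})=0$ if $l<k$, and $g_{jk}(u_{il})=\delta_{ij}$ if $i\le k\le l$.

Let $U$ be the linear span of all the $u_{jk}$; this space stays fixed.
Call $(u_{jk})_k$ the $j$th \emph{row}.
A \emph{selection} is a family $w=(w_j)_{j\in I}$ in which $w_j\in Y^{**}$ is a weak$^*$ cluster point of the $j$th row.
For $\zeta=(u,t)$, where $u\in U$ and $t=(t_j)_{j\in I}$ has finite support, put
\[
\zeta[w]:=u+\sum_jt_jw_j .
\]
Since $g_{jk}(\zeta[w])=t_j$ for all large $k$, every selection satisfies
\begin{equation}\label{ind}
|t_j|\le L\|\zeta[w]\|\qquad(j\in I).
\end{equation}

\emph{Step 2: making the norms independent of the selection.}
Let $(\zeta_i)$ list, each infinitely often, all $\zeta=(u,t)$ in which $t$ is rational and $u$ is a rational combination of the $u_{jk}$.
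At stage $i$, let $r_i$ be the supremum of $\|\zeta_i[w]\|$ over all selections for the current rows.
Choose such a selection $w$ and an $f_i\in Y^*$ with $\|f_i\|\le1$ and $f_i(\zeta_i[w])>r_i-1/i$.
For each $j$, pass to a subsequence of the $j$th row along which $f_i$ converges to $f_i(w_j)$.
After all stages, take a diagonal subsequence in each row.

Now every $f_i$ converges along every row, so $f_i(\zeta[w])$ does not depend on the selection $w$.
Moreover, $\|\zeta_i[w]\|\le r_i<f_i(\zeta_i[w])+1/i$ for every selection.
By repetition and density,
\begin{equation}\label{norming}
\|\zeta[w]\|=\sup_if_i(\zeta[w])\qquad\text{for all $\zeta$ and all selections $w$.}
\end{equation}
In particular, $\|\zeta[w]\|$ does not depend on $w$.

\emph{Step 3: an adjustment for $m=\infty$.}
If $m=\infty$, keep a subsequence of the rows such that $\lim_jf_i(w_j)$ exists for each $i$, and renumber the rows and their terms.
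Take as the new $j$th row the termwise difference of rows $2j$ and $2j-1$.
By weak$^*$ compactness, each of its cluster points is a difference of cluster points of these two rows.
Hence \eqref{ind} and \eqref{norming} persist, the rows are bounded by $2L$, and $f_i(w_j)\to0$ as $j\to\infty$ for every $i$.

\emph{Step 4: choice of the basic sequence.}
Fix a selection $w$ and let $V:=U+\spn\{w_j\}$.
Let $(h^{(k)})$ be a sequence in $V$ such that $\|h^{(k)}\|\ge1/L$ and $f_i(h^{(k)})\to0$ for each $i$.
If $V_0\subset V$ is a finite-dimensional subspace and $\delta>0$, then, for all large $k$,
\begin{equation}\label{mazur}
\|z\|\le(1+\delta)\|z+th^{(k)}\|\qquad(z\in V_0,\ t\in\R).
\end{equation}
Indeed, let $\|z\|=1$.
For $|t|\ge2L$, use the triangle inequality.
For $|t|<2L$, use finitely many $f_i$ which almost norm the unit sphere of $V_0$; they exist by \eqref{norming}.
By \eqref{ind}, this observation applies to $h^{(k)}=u_{jk}-w_j$ for each $j$ and, if $m=\infty$, to $h^{(k)}=w_k$.

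Choose $\delta_n>0$ so that $\prod_{k\ge n}(1+\delta_k)\le1+\min\{1,\eps_n\}$ for all $n$.
Define the $h_n$ successively, using \eqref{mazur} with $V_0=\spn\{h_1,\dots,h_{n-1}\}$ and $\delta=\delta_n$.
\begin{itemize}
\item
If $n=n_j$ and $m<\infty$, set $h_n:=w_j$; no estimate is required.
\item
If $n=n_j$ and $m=\infty$, take an unused row of sufficiently large index, call it the $j$th row from now on, and set $h_n:=w_j$.
\item
If $n\in N_j$, let $y_n$ be a sufficiently distant term of the $j$th row, beyond those already used, and set $h_n:=y_n-w_j$.
\end{itemize}
Rows which are never used are discarded.
For finite $m$, the vectors $h_1,\dots,h_m$ are linearly independent by \eqref{ind}.
So in both cases $(h_n)$ is basic.
For $n\in N$, we have $\|P_{n-1}\|\le1+\min\{1,\eps_n\}$ and $\|P_n\|\le2$, and hence $\|a_n\|\le4/\|h_n\|\le4L$.
This proves (ii) with $C:=4L$.

Now replace each $w_j$ by a weak$^*$ cluster point of the chosen subsequence $(y_n)_{n\in N_j}$.
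This is again a selection.
By \eqref{norming}, the norm of every finite linear combination of the $h_n$ is unchanged.
Thus (i) holds and (ii) is preserved.

Finally, by \eqref{ind}, $\zeta[w]\mapsto t_j$ is a well-defined bounded linear functional.
Its continuous extension vanishes on $Y_0$.
It equals $1$ at $h_{n_j}$, $-1$ at $h_n$ for $n\in N_j$, and $0$ at all other $h_n$.
Applying it to the expansion of $y\in Y_0$ gives (iii).
\end{proof}

\begin{remark}
Step~1 is a version, for several sequences at once, of James's construction \cite{Jam64}.
Related basic sequences in non-quasi-reflexive spaces were constructed by Davis and Johnson \cite{DavJoh73}.
Step~2 resembles the diagonal argument in Pryce's proof of James's theorem \cite{Pry66}, and \eqref{mazur} is Mazur's lemma.
\end{remark}

\subsection{The operator}

\begin{proof}[Proof of Theorem~\ref{T2}]
For part (ii), take $m=\infty$.
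With $C$ from Lemma~\ref{L2}, set
\[
B:=2C^2,\qquad\eta_1:=\frac1{4B},\qquad\eta_{n+1}:=\eta_n^2 .
\]
Then $\eta_n\le1/8$ and $\sum_{k\ge n}\eta_k\le2\eta_n$.
Apply the lemma with $\eps_n:=\eta_n^2$.
Let $(e_n)$ be a normalized basic sequence in $X$, with closed span $X_0$ and coordinate functionals $e_n^*$, and put $K:=\sup_n\|e_n^*\|<\infty$.
Take any numbers $\omega_j\ge\eta_{n_j}^{-2}$, $j\in I$.

Let $\gph A$ consist of the pairs $(x,y)\in X_0\times Y_0$ such that
\begin{equation}\label{A}
\begin{aligned}
e_n^*(x)&=\eta_n^2\,a_n(y)&&(n\in N),\\
e_{n_j}^*(x)&=\omega_j\Bigl(a_{n_j}(y)-\sum_{n\in N_j}\eta_na_n(y)\Bigr)&&(j\in I).
\end{aligned}
\end{equation}
This is a closed subspace in which $x=0$ if and only if $y=0$.
So $A$ is an injective closed operator.
Since $y_n=h_{n_j}+h_n$ for $n\in N_j$,
\begin{equation}\label{xn}
Ax_n=y_n,\qquad\text{where}\quad x_n:=\omega_j(1-\eta_n)e_{n_j}+\eta_n^2e_n\quad(n\in N_j).
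\end{equation}

\emph{Singular values.}
Let $I'\subset I$ have $k$ elements, and pick $n(j)\in N_j$ for $j\in I'$.
If $u=\sum_{j\in I'}t_jx_{n(j)}$, then $|t_j|\le2K\|u\|/\omega_j$ and $\|Au\|\le C\sum_j|t_j|$.
Hence
\[
s_k[A]\le2CK\sum_{j\in I'}\omega_j^{-1}.
\]
If $m<\infty$, large $\omega_j$ give $s_m[A]\le\eps$.
If $m=\infty$, taking $I'=\{j\}$ and letting $j\to\infty$ gives $\sr[A]=0$.

\emph{Slopes.}
Suppose that $\sigma[A]<1$.
By Proposition~\ref{P1}(iii) and (iv) and homogeneity, there are $x$, $y=Ax$ with $\|y\|=1$, and $x^*$, $\ell$ satisfying \eqref{mult}.
Write $\xi_n:=x^*(e_n)\in[-1,1]$ and $\alpha_j:=\omega_j\xi_{n_j}$.
By \eqref{xn},
\[
\ell(y_n)=(1-\eta_n)\alpha_j+\eta_n^2\xi_n\qquad(n\in N_j).
\]
Lemma~\ref{L2}(i) now gives $\ell(w_j)=\alpha_j$; in particular, $|\alpha_j|\le C$.
Put $c_n:=a_n(y)\ell(h_n)$.
Then $\sum_nc_n=\ell(y)=1$, and
\begin{equation}\label{cn}
c_{n_j}=\alpha_ja_{n_j}(y),\qquad
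c_n=(-\eta_n\alpha_j+\eta_n^2\xi_n)\,a_n(y)\quad(n\in N_j).
\end{equation}
By Lemma~\ref{L2}(ii), the tails of this series satisfy
\begin{equation}\label{tail}
\sum_{k\ge n}c_k=1-\ell(P_{n-1}y)\ge-\eta_n^2\qquad(n\in N).
\end{equation}

We claim that
\begin{equation}\label{claim}
c_n\le B\eta_n\qquad\text{for all }n\in\N.
\end{equation}
For $n\in N$, this follows from \eqref{cn}.
For the remaining indices, \eqref{A} gives
\[
|c_{n_j}|\le C\Bigl(\frac{K\|x\|}{\omega_j}+C\sum_{n>n_j}\eta_n\Bigr)
\le C(K\|x\|+2C)\,\eta_{n_j}^2 .
\]
Thus \eqref{claim} fails for at most finitely many $n$.
Suppose it fails, and let $n_j$ be the largest such index.
For $n\in N_j$, we have $\sum_{k>n}c_k\le2B\eta_n^2$, so \eqref{tail} yields $-c_n\le(1+2B)\eta_n^2$.
By \eqref{cn},
\[
\eta_n\alpha_ja_n(y)=\eta_n^2\xi_na_n(y)-c_n\le(C+1+2B)\eta_n^2\le3B\eta_n^2 .
\]
Divide by $\eta_n$, sum over $n\in N_j$ and use Lemma~\ref{L2}(iii):
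\[
c_{n_j}=\sum_{n\in N_j}\alpha_ja_n(y)\le3B\sum_{n>n_j}\eta_n\le6B\eta_{n_j}^2\le B\eta_{n_j}.
\]
This contradicts the choice of $n_j$ and proves \eqref{claim}.

Summing \eqref{claim} gives $1\le2B\eta_1=1/2$, which is false.
Hence $\sigma[A]\ge1$.
\end{proof}

\begin{remark}
By \eqref{xn}, $\dom A$ is dense in $X_0$.
So $A$ can be taken densely defined whenever $X$ has a Schauder basis, for instance when $X=\ell_2$.
Part (ii) applies to $Y=c_0$, $\ell_1$, $\ell_\infty$, $L_1[0,1]$ and $C[0,1]$, each with an arbitrary equivalent norm.
\end{remark}

\section{Validity of the Residual Criterion}\label{S5}

\subsection{Dependence on the norm}

Metric subregularity does not change under renorming.
The validity of \eqref{R} for linear mappings does, and the assumption on the norm in Theorem~\ref{T1} cannot be omitted.

\begin{theorem}\label{T3}
Let $X$ and $Y$ be Banach spaces, where $\dim X=\infty$ and $Y$ is not reflexive.
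Then there are an equivalent norm on $Y$ and an injective closed operator $A$ from $X$ to $Y$ such that, for this norm, $\sigma[A]\ge1$ and $\sr[A]=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{T2}(ii), we may assume that $Y$ is quasi-reflexive.
It has a separable nonreflexive closed subspace, and an equivalent norm on a closed subspace extends to an equivalent norm on $Y$.
So, by Lemma~\ref{QR}, we may also assume that $Y=Z^*$ is separable and has property (K).

The space $Z\subset Y^*$ is then separable, infinite-dimensional and quasi-reflexive.
Let $M\subset Z$ be an infinite-dimensional reflexive subspace, and let $W\subset Y$ be the set of vectors annihilated by $M$.
Being reflexive, $M$ is weak$^*$ closed in $Y^*$, so $W^\perp=M$.

\emph{Step 1: auxiliary sequences.}
Let $(z_i)$ and $(u_j)$ be dense in the unit balls of $Z$ and $Y$, respectively.
Since $Z\ne Y^*$, there are $w\in Y^{**}$ vanishing on $Z$ and $g\in Y^*$ with $g(w)=1$.
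Note that $w\in M^\perp=W^{\perp\perp}$, which is the bidual of $W$.

Using Lemma~\ref{Helly}, choose alternately the terms of bounded sequences $p_k\in Z$ and $y_k\in W$ as follows.
The functional $p_k$ agrees with $g$ on $u_1,\dots,u_k,y_1,\dots,y_{k-1}$, and $y_k$ agrees with $w$ on $g,p_1,\dots,p_k,z_1,\dots,z_k$.
Put $b_k:=g-p_k$, $y_0:=0$, $v_k:=y_k-y_{k-1}$ and $L:=\sup_k\|y_k\|$.
Then $(b_k)$ is bounded and
\begin{equation}\label{bk}
b_k(v_i)=\delta_{ik},\qquad z_i(y_k)=0\ \ (i\le k),\qquad b_k(y)\to0\ \ (y\in Y).
\end{equation}

\emph{Step 2: the norm.}
Let $\Omega$ be the set of finitely supported real sequences $(t_i)$ with $|t_i|\le1$ and $\sum_i|t_i-t_{i+1}|\le5$.
Summation by parts gives $\|\sum_it_iv_i\|\le5L$ on $\Omega$.
For $\ell\in Y^*$, define
\begin{gather*}
r_{ij}(\ell):=2^i\ell(u_j)+4^i\ell(v_i),\qquad
\psi_j(\ell):=\sup_{t\in\Omega}\sum_i4^{-i}\bigl(t_i\,r_{ij}(\ell)-t_i^2/2\bigr),\\
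\Theta(\ell):=\|\ell\|+\sum_j3^{-j}\psi_j(\ell).
\end{gather*}
Each $\psi_j$ is even, convex and weak$^*$ lower semicontinuous, and $0\le\psi_j(\ell)\le(1+5L)\|\ell\|$.
Hence $\Theta$ is continuous, and $\{\Theta\le1\}$ is the dual unit ball of an equivalent norm $|\cdot|$ on $Y$.

Let $Q(r):=\max_{|t|\le1}(tr-t^2/2)$.
The maximum is attained at $\chi(r):=\max\{-1,\min\{1,r\}\}$, and $Q'=\chi$.
Suppose that $\sum_i4^i|\ell(v_i)|\le3/2$.
The sequence $(\chi(2^i\ell(u_j)))_i$ is monotone and of constant sign, and $\chi$ is $1$-Lipschitz.
So $(\chi(r_{ij}(\ell)))_i$ has variation at most $1+3$, and its truncations belong to $\Omega$.
Therefore
\begin{equation}\label{psi}
\psi_j(\ell)=\sum_i4^{-i}Q(r_{ij}(\ell))\qquad\text{whenever}\quad\sum_i4^i|\ell(v_i)|\le3/2 .
\end{equation}

\emph{Step 3: the operator.}
Since $\dim M=\infty$, there are $f_j\in M$ and $q_j\in Y$ with $f_i(q_j)=\delta_{ij}$ and $\|q_j\|=1$.
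With $e_n$, $e_n^*$ and $X_0$ as in the proof of Theorem~\ref{T2}, let $\gph A$ consist of all $(x,y)\in X_0\times Y$ such that
\[
e_{2j-1}^*(x)=jf_j(y),\qquad e_{2j}^*(x)=16^{-j}z_j(y)\qquad(j\in\N).
\]
Then $A$ is an injective closed operator.
Each $q_j$ belongs to its range, and $\|A^{-1}q_j\|\ge j-1$.
Hence $\sr[A]=0$.

\emph{Step 4: the slope.}
Suppose that $\sigma[A]<1$ for the norm $|\cdot|$.
By Proposition~\ref{P1}(iii) and (iv), there are $y\ne0$, $\ell\ne0$ and $x^*$ with $\|x^*\|\le1$, such that $\ell\circ A=x^*$ on $\dom A$ and $\ell$ maximizes $y$ over $\{\Theta\le1\}$.
Since $\Theta(0)<1$ and $y\neq0$, the multiplier rule of convex analysis gives
\begin{equation}\label{KKT}
y\in c\,\partial\Theta(\ell)\qquad\text{for some }c>0.
\end{equation}

Every $v\in W$ equals $A(\sum_i16^{-i}z_i(v)e_{2i})$.
So, on $W$, the functional $\ell$ coincides with
\[
\kappa:=\sum_i16^{-i}x^*(e_{2i})z_i\in Z.
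\]
This has two consequences.

First, $\ell\in\kappa+M\subset Z$.
By weak$^*$ compactness and (K), all sequences maximizing $\ell$ over the original unit ball of $Y$ converge in norm to the same $\hat y\in Y$.
By \v Smulian's lemma \cite[Chapter~I]{DGZ}, the original norm of $Y^*$ is Fr\'echet differentiable at $\ell$, with derivative $\hat y$.

Second, \eqref{bk} gives $|\ell(y_k)|\le16^{-k}/15$, and hence $|\ell(v_k)|\le2\cdot16^{-k}$.
Thus $\sum_i4^i|\ell(v_i)|\le2/3$, and \eqref{psi} holds at $\ell+\tau b_k$, for all $j$, when $|\tau|\le4^{-k}/2$.

The series of derivatives converge uniformly, so we may differentiate termwise:
\[
\frac{d}{d\tau}\Theta(\ell+\tau b_k)\Big|_{\tau=0}
=b_k(\hat y)+\sum_j3^{-j}\Bigl(b_k(u_j)\sum_i2^{-i}\chi(r_{ij}(\ell))+\chi(r_{kj}(\ell))\Bigr).
\]
By \eqref{KKT}, the left-hand side equals $b_k(y)/c$.
Let $k\to\infty$.
Since $4^k\ell(v_k)\to0$, we have $\chi(r_{kj}(\ell))\to\sign\ell(u_j)$, where $\sign0=0$.
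By \eqref{bk} and dominated convergence,
\[
0=\sum_j3^{-j}\sign\ell(u_j).
\]
But $\ell\ne0$, so this series has a first nonzero term, and that term exceeds in absolute value the sum of all later ones.
The contradiction shows that $\sigma[A]\ge1$.
\end{proof}

\subsection{Characterizations of the range space}

Below, a statement about all mappings of a given type refers to all Banach spaces $X$ and all closed-graph mappings $F:X\rightrightarrows Y$ of this type.

\begin{corollary}\label{C1}
Let $Y$ be a Banach space, and consider the statements:
\begin{itemize}
\item[{\rm(a)}] \eqref{R} holds for all mappings;
\item[{\rm(b)}] \eqref{R} holds for all convex mappings;
\item[{\rm(c)}] $\sr[F]=\sigma[F]$ for all linear mappings;
\item[{\rm(d)}] for every equivalent norm on $Y$, \eqref{R} holds for all linear mappings;
\item[{\rm(e)}] for some equivalent norm on $Y$, \eqref{R} holds for all linear mappings.
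\end{itemize}
Then
\begin{enumerate}
\item {\rm(a)} holds if and only if $\dim Y<\infty$;
\item each of {\rm(b)}, {\rm(c)} and {\rm(d)} holds if and only if $Y$ is reflexive;
\item {\rm(e)} holds if and only if $Y$ is quasi-reflexive.
\end{enumerate}
The conclusions for {\rm(c)--(e)} remain true if only injective closed operators from $\ell_2$ to $Y$ are considered.
\end{corollary}

\begin{proof}
The ``if'' parts of (i) and (ii) follow from Proposition~\ref{P1}(i) and (ii), and that of (iii) from Lemma~\ref{QR}(iii) and Theorem~\ref{T1}.
The converses follow from Proposition~\ref{P2} for (a) and (b), Theorem~\ref{T2}(i) with $m=1$ for (c), Theorem~\ref{T3} for (d), and Theorem~\ref{T2}(ii) for (e).
\end{proof}

The quantitative counterpart recovers the number $\nu(Y)$ from residual slopes.

\begin{corollary}\label{C2}
For a Banach space $Y$ and $k\in\N$, the following are equivalent:
\begin{itemize}
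\item[{\rm(a)}] $\nu(Y)<k$;
\item[{\rm(b)}] for some equivalent norm on $Y$, all linear mappings satisfy $\sigma[F]\le s_k[F]$;
\item[{\rm(c)}] for some equivalent norm on $Y$ and some $c>0$, all injective closed operators from $\ell_2$ to $Y$ satisfy $\sigma[A]\le c\,s_k[A]$.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma~\ref{QR}(iii) and Theorem~\ref{T1} give (a)$\,\Rightarrow\,$(b), and (b)$\,\Rightarrow\,$(c) is trivial.
If $\nu(Y)\ge k$, then Theorem~\ref{T2}(i) with $m=k$ and $\eps<1/c$ contradicts (c).
\end{proof}

\begin{remark}
By Remark~\ref{Rm1}, the limit and the infimum in \eqref{kru} can be interchanged for all closed operators into $Y$ exactly when $Y$ is reflexive.
If $Y$ is not quasi-reflexive, the interchange does not even preserve positivity, whatever the norm.
On a nonreflexive quasi-reflexive space, \eqref{R} holds for all linear mappings under some equivalent norms and fails under others.
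We have not characterized the norms for which it holds; (K) is only shown to be sufficient.
\end{remark}

\end{document}
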